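# The Exact Worst-Case Rate of Over-Smoothing under Contracted Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou et al. proved that iterating one contracted aggregation on a complete Riemannian manifold drives all node features of a connected graph to a single point. Their theorem gives no rate and excludes feature transformations. We determine how slow this collapse can be, allowing a different aggregation and a Lipschitz transformation in each layer. Every continuous contracted aggregation has a modulus of contraction on bounded sets. We bound the spread of the features by a one-dimensional recursion in this modulus with $T=\lceil\Delta/2\rceil$ unknowns, where $\Delta$ is the graph diameter. In Euclidean space the bound is attained at every depth, on every graph of even diameter. Curvature changes the modulus only by factors that tend to one. For linear moduli this gives the exact exponential rate and, in Euclidean space, a necessary and sufficient condition on the Lipschitz constants. For the modulus $t^\gamma$, the worst-case spread after $k$ layers has order $k^{-1/(\gamma^T-1)}$ on Riemannian manifolds. In general metric spaces it can be as large as $k^{-1/(\gamma^{2T}-1)}$.

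## 1 Introduction

A layer of a graph neural network (GNN) combines the features around each node and then transforms the result. After many layers, different nodes often carry almost the same feature. This is called over-smoothing [2].

Zhou, Yang, Xiong, Ma and Kharlamov [1] traced the effect to a metric property. They call an aggregation *contracted* if its output lies in every ball containing its inputs, and strictly inside unless the inputs coincide. Their main theorem [1, Theorem 1] states that the iterates of such a map on a complete Riemannian manifold converge to a constant embedding. The proof is by compactness, so it says nothing about finite depth. The authors leave transformations to future work.

We replace the compactness argument by a comparison principle. The diameter of the feature set need not decrease in a single layer, so we follow the largest feature distance at each graph distance. These quantities satisfy a closed system of inequalities. On graphs of even diameter, one explicit aggregation attains the resulting bound.

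The contributions are the following.

- We prove a bound at every depth, for layer-dependent aggregations with Lipschitz transformations, in any metric space (Theorem 1). It implies the theorem of [1] (Corollary 1). Contraction is needed only for small balls, so it also applies on compact manifolds.
- We show that the Euclidean bound is exact on every graph of even diameter. For odd diameter it is exact up to a factor 2 in the argument of the modulus (Theorem 2).
- We derive the optimal exponential and polynomial rates and the exact threshold for the transformations. We also prove that Riemannian manifolds and general metric spaces have different optimal exponents (Corollaries 2 and 3).

## 2 Related Work

**Over-smoothing in GNNs.** Li et al. [2] treated Laplacian smoothing. Oono and Suzuki [3] added weight matrices and ReLU for a fixed linear aggregation. Wu et al. [4] obtained an exponential rate for attention by a joint spectral radius argument, assuming bounded products of the entrywise absolute values of the weight matrices. These results concern Euclidean features. The theorem of [1] covers general nonlinear aggregations on manifolds, but is qualitative.

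**Consensus.** Moreau [5] and Lorenz and Lorenz [6] proved convergence, without rates, for time-dependent nonlinear averaging in Euclidean space. For weights at least $\delta$, the classical scrambling argument [7] gives the factor $(1-\delta^T)^{1/T}$ per step. On the real line, our condition with a linear modulus is the safety condition of Charron-Bost, Függer and Nowak [8]. Sharper estimates are known for structured weights [9] and for particular nonlinear rules [10]. On manifolds there are convergence results for gradient steps [11], and linear rates for weighted Fréchet means [12] and projected averaging [13]. We know of no earlier determination of the worst case over all contracted aggregations with a given modulus.

**Comparison principles.** Bounding a modulus of continuity by a one-dimensional solution is the method of Andrews and Clutterbuck [14] for parabolic equations. Luiro and Parviainen [15] use a related two-point argument for games. For a linear modulus, our recursion is that of biased tug-of-war [16] on a path. Our curvature estimate uses the excess function of Abresch and Gromoll [17]. The main new step is Lemma 1, which shows that curvature perturbs the modulus multiplicatively. An additive error would overwhelm a modulus that vanishes to high order.

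## 3 Preliminaries

**Graphs and embeddings.** Throughout, $G$ is a connected undirected graph on nodes $1,\dots,m$, with graph distance $d_G$ and diameter $\Delta\ge1$. We put $T=\lceil\Delta/2\rceil$. An embedding in a metric space $(\mathcal M,d)$ is a tuple $\mathbf H=(h_1,\dots,h_m)\in\mathcal M^m$. Its *spread* is $\max_{i,j}d(h_i,h_j)$. The inputs of node $i$ form the set
$$P_i(\mathbf H)=\{h_j:d_G(i,j)\le1\}.$$

**Contracted aggregation.** Following [1], a map $\mathit{Agg}:\mathcal M^m\to\mathcal M^m$ is *contracted* if, for all $\mathbf H$, $i$ and $x\in\mathcal M$,
$$d(x,\mathit{Agg}(\mathbf H)_i)\le\max_{p\in P_i(\mathbf H)}d(x,p),$$
with equality only when $P_i(\mathbf H)$ is a single point.

The proof in [1] takes $\mathit{Agg}$ to be differentiable, and we will need only continuity. Some such hypothesis is necessary. For example, let two adjacent nodes in $\mathbb R$ keep their midpoint, while their gap $S$ becomes $(S+1)/2$ if $S>1$ and $S/2$ otherwise. This map is contracted, but a gap larger than 1 never closes.

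**Riemannian manifolds.** Manifolds are connected, complete and of positive dimension. We call $R>0$ a *scale* for a set $K$ if, at all points within distance $4R$ of $K$, the sectional curvatures are at least $-R^{-2}$ and the injectivity radius is at least $3R$. Every bounded set has a scale, and every smaller positive number is again a scale. In $\mathbb R^n$, every $R$ is a scale.

We use two standard facts [18].

- *Hessian comparison.* The function $u=d(x,\cdot)$ is smooth where $0<u<\operatorname{inj}(x)$. If the sectional curvatures are at least $-R^{-2}$ along the minimizing geodesic from $x$ to such a point, then at that point, for unit vectors $w$,
$$\operatorname{Hess}u(w,w)\le R^{-1}\coth(u/R)\,\big(1-du(w)^2\big).$$
- *Local convexity.* In a sufficiently small ball, geodesics are minimizing, and $d(x,\cdot)$ is convex along them for every $x$ in the ball.

## 4 The Rate Problem for Contracted Aggregation

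Section 4.1 makes contraction quantitative. Section 4.2 states the comparison principle, Section 4.3 constructs an aggregation attaining it, and Section 4.4 gives explicit rates. The proofs are in Appendix A.

### 4.1 Modulus of contraction

A *modulus* is a convex 1-Lipschitz function $\omega:\mathbb R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$. We specify moduli by their values for $t\ge0$. Both $\omega(t)$ and $\omega(t)/t$ are nondecreasing for $t>0$. The function
$$J_\omega(U,W)=U-\omega(U-W)$$
is nondecreasing in both arguments.

**Definition 1.** Let $0<r\le\infty$. A point $a$ is an *$(\omega,r)$-mean* of a finite nonempty set $P\subset\mathcal M$ if
$$d(x,a)\le J_\omega(U,W),\qquad U=\max_{p\in P}d(x,p),\quad W=\min_{p\in P}d(x,p),\tag{1}$$
for every $x\in\mathcal M$ with $U\le r$.

An *$(\omega,r)$-network with gains $L_k>0$* is a sequence of embeddings satisfying
$$h_i^{(k+1)}=\mathit{Tran}^{(k)}\big(a_i^{(k)}\big),$$
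where $a_i^{(k)}$ is an $(\omega,r)$-mean of $P_i(\mathbf H^{(k)})$ and $\mathit{Tran}^{(k)}:\mathcal M\to\mathcal M$ is $L_k$-Lipschitz. We write $D_k$ for the spread of $\mathbf H^{(k)}$. The network *over-smooths* if $D_k\to0$.

The means may depend arbitrarily on the node, the layer and the history. The following proposition shows that the definition covers the setting of [1].

**Proposition 1.**

1. Let $\mathit{Agg}$ be continuous and contracted on a Riemannian manifold. For every compact set $K$ and every $r<\infty$, there is a modulus $\omega$ such that $\mathit{Agg}(\mathbf H)_i$ is an $(\omega,r)$-mean of $P_i(\mathbf H)$ for all $\mathbf H\in K^m$ and all $i$. If $\mathcal M=\mathbb R^n$ and $\mathit{Agg}$ is real-analytic, one can take $\omega(t)=ct^\gamma$ near zero, for some $c>0$ and $\gamma>1$.
2. In $\mathbb R^n$, a convex combination with all weights at least $\delta$ is a $(\delta t,\infty)$-mean.
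3. On the unit sphere with its geodesic distance, the normalization of such a combination, when defined, is a $(\delta t/2,\,3/2)$-mean.

### 4.2 Over-smoothing governed by a one-dimensional profile

Given $s\ge0$, gains $L_k$ and moduli $\omega_k$, define the *profile* by $\psi_0(1)=\dots=\psi_0(T)=s$ and
$$\psi_{k+1}(l)=L_k\,J_{\omega_k}\big(\psi_k(l+1),\psi_k(l-1)\big),\qquad1\le l\le T.\tag{2}$$
The boundary conditions are $\psi_k(0)=0$ and $\psi_k(T+1)=\psi_k(T)$. By induction, the profile is nonnegative and nondecreasing in $l$. It is nondecreasing in $s$ and in the gains, and nonincreasing in the moduli.

**Theorem 1.** Consider an $(\omega,r)$-network with $D_k\le r$ for all $k$. For each $k$, choose $\omega_k$ by any applicable rule below.

- **(a)** In any metric space, $\omega_k(t)=\frac12\omega(\omega(2t))$.
- **(b)** On a Riemannian manifold, if $R\le r/2$ is a scale for the features of layer $k$ and $D_k\le R/3$,
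$$\omega_k(t)=\theta_k\,\omega(\theta_kt),\qquad\theta_k=e^{-8D_k/R}.$$
- **(c)** In $\mathbb R^n$ with $r=\infty$, $\omega_k=\omega$.

Let $\psi$ be the profile with $s=D_0/2$. Then for all $k\ge0$ and $0\le l\le T$,
$$d\big(h_i^{(k)},h_j^{(k)}\big)\le2\psi_k(l)\qquad\text{whenever }d_G(i,j)\le2l.$$
In particular, $D_k\le2\psi_k(T)$.

If all gains are at most 1, the condition $D_k\le r$ follows from $D_0\le r$. For a given modulus, the bound involves neither the number of nodes nor the dimension.

### 4.3 Constructing the slowest aggregation

Assume $\omega(t)\le t/2$ for $t\ge0$. This is necessary if every pair of real numbers is to have an $(\omega,\infty)$-mean. For a node with real feature $z$, smallest input $z_-$ and largest input $z_+$, define
$$f(z_-,z,z_+)=\operatorname{median}\big(z_-+\omega(z_+-z_-),\ \ z_-+z+z_+,\ \ z_+-\omega(z_+-z_-)\big).\tag{3}$$
This Lipschitz rule is the same for all nodes, layers and graphs.

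**Theorem 2.** Rule (3) is contracted and returns an $(\omega,\infty)$-mean. Take any $G$, any $D_0>0$ and any gains, and let $\mathit{Tran}^{(k)}(z)=L_kz$. There is an initial embedding of spread $D_0$ such that, for all $k$:

1. if $\Delta$ is even, $D_k=2\psi_k(T)$, where $\psi$ is the profile with modulus $\omega$ and $s=D_0/2$;
2. if $\Delta$ is odd, $D_k\ge2\hat\psi_k(T)$, where $\hat\psi$ is the profile with modulus $t\mapsto\omega(2t)$ and $s=D_0/2$.

The same spreads are realized by $(\omega,\infty)$-networks in $\mathbb R^n$. When all gains equal 1, they are realized by bounded $(\omega,r)$-networks on every Riemannian manifold, provided $D_0\le r\le r_0$ for a constant $r_0=r_0(\mathcal M)>0$.

Thus all graphs with the same even diameter have exactly the same Euclidean worst case at every depth.

### 4.4 Explicit rates

**Corollary 1.** In any metric space, an $(\omega,r)$-network over-smooths if its spreads are bounded and at most $r$, and $\limsup_kL_k\le1$.

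In particular, alternate a continuous contracted aggregation on a Riemannian manifold with $L_k$-Lipschitz transformations. If the features stay bounded and $\limsup_kL_k\le1$, the network over-smooths. If the transformations are identities, boundedness is automatic, and there is a point $x_0$ with $d(h_i^{(k)},x_0)\le D_k\to0$ for all $i$.

The last sentence is [1, Theorem 1]. That theorem also allows $g^{-1}\circ\mathit{Agg}\circ g$ to be contracted for a diffeomorphism $g$ of $\mathcal M^m$. In that case our results apply to the sequence $g^{-1}(\mathbf H^{(k)})$.

Call a network *regular* if $\mathcal M$ is a Riemannian manifold, the set of all its features has a scale, $D_0\le r$, and all gains equal 1. By Proposition 1, the iterates of a continuous contracted aggregation form a regular network.

For $0<\delta\le1/2$, let $\rho=\rho(\delta,T)$ be the spectral radius of the $T\times T$ matrix $K_\delta$ defined by
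$$(K_\delta v)_l=(1-\delta)v_{l+1}+\delta v_{l-1},\qquad v_0=0,\quad v_{T+1}=v_T.$$

**Corollary 2 (linear moduli).** Let $\omega(t)=\delta t$. Then $\rho<1$, and $1-\rho\sim\delta^T$ as $\delta\to0$.

1. In $\mathbb R^n$ with $r=\infty$,
$$D_k\le C(\delta,T)\,\rho^kL_0\cdots L_{k-1}D_0.$$
For even $\Delta$, all such networks with gains $L_k$ over-smooth **if and only if** $\rho^kL_0\cdots L_{k-1}\to0$.
2. Every regular network satisfies $D_k=O(\rho^k)$. For even $\Delta$, the networks of Theorem 2 attain this order.

For even $\Delta$ and gains $1/\rho$, Theorem 2 gives bounded features that do not collapse. Since $\rho\to1$ as $\delta\to0$, the constant 1 in Corollary 1 cannot be increased.

**Corollary 3 (power moduli).** Suppose that $\omega(t)\le t/2$ for $t\ge0$, and that $\omega(t)=ct^\gamma$ near zero, with $\gamma>1$. Put $\Gamma=\gamma^T$.

1. Every regular network satisfies
$$\limsup_{k\to\infty}k^{1/(\Gamma-1)}D_k\le2\,c^{-1/(\gamma-1)}(\Gamma-1)^{-1/(\Gamma-1)}.$$
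The networks of Theorem 2 attain the exponent on every graph, and the constant on every graph of even diameter.
2. In any metric space, if all gains equal 1 and $D_0\le r$, then $D_k=O(k^{-1/(\Gamma^2-1)})$. The constant depends only on $\omega$, $T$ and an upper bound for $D_0$.
3. The exponent in part 2 is optimal. Let $G$ be the cycle with $4T$ nodes. For every large $N$, some finite metric space carries an $(\omega,\infty)$-network of depth $N$ with identity transformations, $D_0\le1$ and $D_N\ge c'N^{-1/(\Gamma^2-1)}$. Here $c'>0$ is independent of $N$.

By Proposition 1, every real-analytic contracted aggregation on $\mathbb R^n$ therefore over-smooths at least at a polynomial rate.

## 5 Application to Standard Architectures

**GCN and GAT.** Consider the layers
$$\mathbf H^{(k+1)}=\sigma\big(\mathbf A^{(k)}\mathbf H^{(k)}\mathbf W^{(k)}\big).$$
Let $\sigma$ be a 1-Lipschitz coordinatewise activation. Let $\mathbf A^{(k)}$ be row-stochastic, with entries at least $\delta$ on closed neighborhoods and zero elsewhere. It may depend on the features in any way. Corollary 2 gives
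$$D_k\le C\rho^kD_0\prod_{j<k}\|\mathbf W^{(j)}\|_2.$$
Over-smoothing is therefore exponential whenever $\sup_j\|\mathbf W^{(j)}\|_2<1/\rho$. This covers all orthogonal weights and some expanding weights, which can violate the product assumption of [4]. A particular architecture may of course collapse faster than the worst case.

**ACM.** The aggregation proposed in [1] projects a positive combination of the inputs radially onto the ellipsoid $\{x:x\mathbf Ux^\top=1\}$, with $\mathbf U$ symmetric positive definite. The map $x\mapsto x\mathbf U^{1/2}$ turns it into normalized averaging on the unit sphere. Suppose the row-normalized weights are at least $\delta$, the initial spherical spread is at most $3/2$, and the transformations are nonexpansive in the spherical distance. Proposition 1 and Corollary 2 give $D_k=O(\rho(\delta/2,T)^k)$. Linear convergence for fixed, diagonally dominant weights without transformations is studied in [13]. Here the weights may depend on both the layer and the features.

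## 6 Conclusion

The worst-case speed of over-smoothing under contracted aggregation is governed by recursion (2). It is exact at every depth for Euclidean features and even diameter, and it gives the sharp asymptotics on Riemannian manifolds for linear and power moduli.

For odd diameter, our upper and lower bounds differ by a factor 2 inside the modulus, and we have not determined the exact value. On compact manifolds, the results describe networks whose spread has fallen below the range $r$. They make no claim about widely dispersed features.

## A Proofs

### A.1 Proof of Theorem 1

We first bound the distance between two means.

**Lemma 1.** Let $P,Q$ be nonempty sets of features of layer $k$, with $(\omega,r)$-means $a,b$. Let $A$ and $B$ be the largest and smallest values of $d(p,q)$ over $P\times Q$. For each applicable choice of $\omega_k$ in Theorem 1,
$$d(a,b)\le A-2\omega_k\Big(\frac{A-B}2\Big)=2J_{\omega_k}(A/2,B/2).$$

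*Proof.* Write $D=D_k$, so that $A\le D\le r$. Taking centers in $P\cup Q$ in (1) gives $d(a,q)\le A$ and $d(b,p)\le A$ for all $p\in P$ and $q\in Q$.

*Case (a).* Let $(p_0,q_0)$ be a closest pair. With center $q_0$, inequality (1) gives $d(a,q_0)\le A-\omega(A-B)$. Applying (1) to $b$ with center $a$ then gives
$$d(a,b)\le J_\omega\big(A,A-\omega(A-B)\big)=A-\omega(\omega(A-B)).$$

*Case (b).* Put $\ell=d(a,b)$, $\eta=A-\ell$, $\theta=\theta_k$ and $\varepsilon=\theta^{-1}-1$. Case (a) shows that $\eta\ge0$. If $\ell=0$, the claim follows from $\omega_k(t)\le t$. Assume $\ell>0$.

Extend the minimizing geodesic from $b$ to $a$ by length $R$ at both ends. This gives points $x,b,a,y$ in that order. The extension is minimizing because its length is $2R+\ell<3R$. Put $u=d(x,\cdot)$ and $v=d(y,\cdot)$. Then
$$u(a)=v(b)=R+\ell,\qquad v(a)=R,\qquad\nabla u(a)=-\nabla v(a).$$

We claim that every $q\in Q$ satisfies
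$$u(q)+v(q)-(2R+\ell)\le\varepsilon\,\big(d(a,q)+R-v(q)\big).\tag{4}$$
Follow a unit-speed minimizing geodesic from $a$ to $q$. Its length is at most $D\le R/3$, so $u$ and $v$ take values in $[2R/3,5R/3]$ along it. Both functions are therefore smooth there. The minimizing geodesics from its points to $x$ and $y$ stay within distance $4R$ of the features. Since $\coth(2/3)<2$, Hessian comparison gives
$$u''\le\frac2R(1-u'^2)\le\frac4R(1+u'),\qquad v''\le\frac2R(1-v'^2)\le\frac4R(1-v').$$
The nonnegative functions $1+u'$ and $1-v'$ start at the same value $\zeta$. By Grönwall's inequality,
$$1+u'(t)\le\zeta e^{4t/R},\qquad1-v'(t)\ge\zeta e^{-4t/R}.$$
Hence $1+u'\le(1+\varepsilon)(1-v')$, that is, $u'+v'\le\varepsilon(1-v')$. Integration proves (4).

Now define
$$\alpha=\max_Pu-u(a),\qquad\beta=\max_Qv-v(b),$$
$$\sigma(p)=\max_Pu-u(p),\qquad\tau(q)=\max_Qv-v(q).$$
Both maxima are at most $R+A\le r$. Applying (1) with centers $x$ and $y$ gives
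$$\alpha\ge\omega(\sigma(p)),\qquad\beta\ge\omega(\tau(q))\qquad(p\in P,\ q\in Q).\tag{5}$$

We have $u(p)=R+\ell+\alpha-\sigma(p)$ and $v(q)=R+\ell+\beta-\tau(q)$. Since $d(a,q)\le A$ and $\beta\ge0$, the right side of (4) is at most $\varepsilon(\eta+\tau(q))$. Thus
$$u(q)\le R-\beta+\tau(q)+\varepsilon(\eta+\tau(q)).$$
With $\kappa=(1+\varepsilon)\eta-\alpha-\beta$, it follows that
$$d(p,q)\ge u(p)-u(q)\ge A-\kappa-\sigma(p)-(1+\varepsilon)\tau(q).\tag{6}$$

First choose $p,q$ with $\sigma(p)=\tau(q)=0$. Since $d(p,q)\le A$, inequality (6) gives $\kappa\ge0$. Next choose a closest pair $p,q$. Then (6) gives
$$\theta(A-B)\le\kappa+\sigma(p)+\tau(q).$$
Using the Lipschitz property of $\omega$, its convexity, and (5), we obtain
$$2\omega\Big(\frac{\theta(A-B)}2\Big)\le\kappa+2\omega\Big(\frac{\sigma(p)+\tau(q)}2\Big)\le\kappa+\alpha+\beta=\frac\eta\theta.$$
This says that $\eta\ge2\omega_k((A-B)/2)$, as required.

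*Case (c).* Let $R\to\infty$ in case (b). ∎

*Proof of Theorem 1.* Define
$$\varphi_k(l)=\tfrac12\max\big\{d(h_i^{(k)},h_j^{(k)}):d_G(i,j)\le2l\big\}.$$
Then $\varphi_k(0)=0$, $\varphi_k(T+1)=\varphi_k(T)=D_k/2$, and $\varphi_0\le\psi_0$.

Let $1\le l\le T$ and $d_G(i,j)\le2l$. Apply Lemma 1 to the inputs of $i$ and $j$. Nodes in the two closed neighborhoods are at most $2l+2$ apart, so $A\le2\varphi_k(l+1)$.

If $d_G(i,j)\le2$, the neighborhoods meet and $B=0$. Otherwise, the second and penultimate nodes of a shortest path from $i$ to $j$ are at most $2l-2$ apart. In both cases $B\le2\varphi_k(l-1)$. Therefore
$$\varphi_{k+1}(l)\le L_kJ_{\omega_k}\big(\varphi_k(l+1),\varphi_k(l-1)\big).$$
Monotonicity of $J_{\omega_k}$ gives $\varphi_k\le\psi_k$ by induction.

Lemma 1 also shows that $D_{k+1}\le L_kD_k$ whenever $D_k\le r$. This proves the remark after the theorem. ∎

### A.2 Proof of Theorem 2

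**The rule returns a mean.** Let $P\subset\mathbb R$ be the input set, $S=z_+-z_-$, and $a$ the output. If $S=0$, the output is the common input. If $S>0$, then
$$z_-+\omega(S)\le a\le z_+-\omega(S).$$
So $a$ lies strictly between the extreme inputs, and the rule is contracted.

Let $S>0$, and let $\phi$ be any convex 1-Lipschitz function on $[z_-,z_+]$. Put $U=\max_P\phi$ and $W=\min_P\phi=\phi(p)$, with $p\in P$. The point $a$ lies between $p$ and an endpoint $e\ne p$. Thus $a=(1-w)e+wp$, where $w=|e-a|/|e-p|\ge\omega(S)/S$. Since $U-W\le S$,
$$\phi(a)\le U-\frac{\omega(S)}S(U-W)\le U-\omega(U-W).\tag{7}$$
Taking $\phi=|x-\cdot|$ proves (1).

**Comparison with a path.** The function $f$ is nondecreasing in each argument, because all three entries of the median are. It also satisfies
$$f(-z_+,-z,-z_-)=-f(z_-,z,z_+).$$
Let $s=D_0/2$. For $0\le j\le\Delta$, define
$$y_0(j)=s\operatorname{sign}(\Delta/2-j),\qquad y_{k+1}(j)=L_kf\big(y_k(j+1),y_k(j),y_k(j-1)\big),$$
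with $\operatorname{sign}0=0$, $y_k(-1)=y_k(0)$ and $y_k(\Delta+1)=y_k(\Delta)$. By induction, $y_k$ is nonincreasing in $j$, and $y_k(\Delta-j)=-y_k(j)$.

Choose nodes $i_0,i_1$ at distance $\Delta$, and set $h_i^{(0)}=y_0(d_G(i,i_0))$. This embedding has spread $D_0$. We claim that
$$h_i^{(k)}\ge y_k(d_G(i,i_0))\qquad\text{for all }i,k.$$
Suppose this holds at layer $k$, and let $d_G(i,i_0)=j$. All inputs of $i$ are at least $y_k(j+1)$. Its own feature is at least $y_k(j)$, and some input is at least $y_k(j-1)$. Monotonicity of $f$ gives the claim at layer $k+1$.

The sequence $-\mathbf H^{(k)}$ follows the same rule, and
$$-h_i^{(0)}=y_0(\Delta-d_G(i,i_0))\ge y_0(d_G(i,i_1)).$$
The same induction gives $-h_i^{(k)}\ge y_k(d_G(i,i_1))$. So all features lie in $[-y_k(0),y_k(0)]$, and $i_0,i_1$ attain the endpoints. Hence $D_k=2y_k(0)$.

**Identification of the profile.** For $0\le j\le T-1$ we have $j+1\le\Delta-j$, so $y_k(j+1)+y_k(j)\ge0$. The second entry of (3) is then at least $z_+$, and the median equals the third entry. Thus $\chi_k(l)=y_k(T-l)$ satisfies (2) with modulus $\omega$, and $\chi_k(T+1)=\chi_k(T)$.

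If $\Delta$ is even, then $\chi_k(0)=0$, so $\chi=\psi$.

If $\Delta$ is odd, put $\hat\omega(t)=\omega(2t)$. This is a modulus, since convexity and $\omega(t)\le t/2$ force all slopes of $\omega$ to be at most $1/2$. We have $\chi_k(0)=-\chi_k(1)\ge-\chi_k(2)$, so
$$\chi_{k+1}(1)\ge L_kJ_{\hat\omega}(\chi_k(2),0).$$
For $l\ge2$, use $J_\omega\ge J_{\hat\omega}$. Induction gives $\chi_k(l)\ge\hat\psi_k(l)$ for $1\le l\le T$.

**Other spaces.** In $\mathbb R^n$, place the features on a line through the origin and use the transformations $x\mapsto L_kx$. Distance from any point is convex and 1-Lipschitz along the line, so (7) gives (1).

On a manifold, choose a ball $B(o,2r_0)$ with the local convexity property. With unit gains, the real features stay in $[-s,s]$. Map them to a unit-speed geodesic passing through $o$ at time zero. This preserves distances. Every center $x$ relevant to (1) lies within $r+s<2r_0$ of $o$, so (7) applies again. ∎

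### A.3 Proofs of the corollaries

Write $\nu^{\circ l}$ for the $l$-fold iterate of $\nu$, with $\nu^{\circ0}$ the identity.

**Lemma 2.** Consider a profile with a fixed modulus $\nu$, and put $s_k=\psi_k(T)$.

1. If the first $T$ gains are at most $L$, where $L\ge1$, then $s_T\le L^T\big(s-\nu^{\circ T}(s)\big)$.
2. If all gains equal 1, $s>0$, and $\nu(t)=ct^\gamma$ near zero with $\gamma>1$, then
$$s_k\sim c^{-1/(\gamma-1)}\big((\Gamma-1)k\big)^{-1/(\Gamma-1)},\qquad\Gamma=\gamma^T.$$

*Proof.* For part 1, all entries of $\psi_l$ are at most $L^ls$ for $l\le T$. We show that $\psi_l(l)\le L^l(s-\nu^{\circ l}(s))$. This is true for $l=0$. If it holds for some $l<T$, then
$$\psi_{l+1}(l+1)\le L\big(L^ls-\nu(L^l\nu^{\circ l}(s))\big)\le L^{l+1}\big(s-\nu^{\circ(l+1)}(s)\big).$$

For part 2, set $g_k(l)=\psi_k(l)-\psi_k(l-1)\in[0,s_k]$, so that $g_k(T+1)=0$. Recursion (2) gives $s_{k+1}=s_k-\nu(g_k(T))$ and, for $2\le l\le T$,
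$$g_{k+1}(l)=g_k(l+1)+\nu\big(g_k(l-1)+g_k(l)\big)-\nu\big(g_k(l)+g_k(l+1)\big).\tag{8}$$
Part 1, restarted at time $k$, gives $s_{k+T}\le s_k-\nu^{\circ T}(s_k)$. Hence $s_k\to0$. Also $s_k\ge s_{k+1}\ge s_k-\nu(s_k)>0$, so $s_{k+1}/s_k\to1$.

We first prove by induction on $l$ that
$$g_k(l)=O\big(s_k^{\gamma^{l-1}}\big).\tag{9}$$
The case $l=1$ is immediate. For $l\ge2$, let $w_k=\sum_{j=l}^T2^jg_k(j)$, which tends to zero. For large $k$, equation (8) and the induction hypothesis give
$$w_{k+1}\le\tfrac12w_k+Cw_k^\gamma+Cg_k(l-1)^\gamma\le\tfrac23w_k+C's_k^{\gamma^{l-1}}.$$
Since $s_{k+1}/s_k\to1$, the ratio $w_k/s_k^{\gamma^{l-1}}$ is bounded. This proves (9).

The gaps sum to $s_k$, so $g_k(1)\sim s_k$. Suppose $g_k(l-1)\sim\nu^{\circ(l-2)}(s_k)$. By (9), the middle term on the right of (8) is asymptotic to $\nu^{\circ(l-1)}(s_k)$. The other two terms are $O(s_k^{\gamma^l})$, which is of smaller order. Using $s_{k+1}\sim s_k$, we get $g_k(l)\sim\nu^{\circ(l-1)}(s_k)$.

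At $l=T$, this yields
$$s_k-s_{k+1}\sim\nu^{\circ T}(s_k)=c^{(\Gamma-1)/(\gamma-1)}s_k^\Gamma.$$
Therefore $s_{k+1}^{1-\Gamma}-s_k^{1-\Gamma}\to(\Gamma-1)c^{(\Gamma-1)/(\gamma-1)}$. Summing over $k$ proves part 2. ∎

*Proof of Corollary 1.* Let $\nu(t)=\frac12\omega(\omega(2t))$. Start Theorem 1(a) at layer $k$ and apply Lemma 2. With $\Lambda_k=\max(1,L_k,\dots,L_{k+T-1})$, this gives
$$D_{k+T}/2\le\Lambda_k^T\big(D_k/2-\nu^{\circ T}(D_k/2)\big).\tag{10}$$
We have $\Lambda_k\to1$, and $t-\nu^{\circ T}(t)$ is continuous and nondecreasing. The finite number $s_*=\limsup D_k/2$ thus satisfies $s_*\le s_*-\nu^{\circ T}(s_*)$. Hence $s_*=0$.

For a continuous contracted aggregation with bounded features, apply Proposition 1 to a compact set $K$ containing them, with $r>\operatorname{diam}K$. If the transformations are identities, the closed ball of radius $D_k$ around any feature of layer $k$ contains all later features. This gives boundedness. Together with $D_k\to0$ and completeness, it gives the common limit and the stated estimate. ∎

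*Proof of Corollary 2.* The matrix $K_\delta$ is nonnegative and irreducible, so it has a positive eigenvector $v$ for $\rho$. Put $b=(1-\delta)/\delta$. The eigenvalue equation reads
$$v_l-v_{l-1}=\frac{1-\rho}\delta v_l+b(v_{l+1}-v_l).$$
Solving downward from $l=T$ and summing gives
$$v_T=\frac{1-\rho}\delta\sum_{j=1}^T(1+b+\dots+b^{j-1})v_j.$$
Thus $\rho<1$, and consequently $v$ is increasing. It follows that
$$b^{T-1}\le\frac\delta{1-\rho}\le\sum_{j=1}^T(1+b+\dots+b^{j-1}).$$
Both bounds are asymptotic to $\delta^{1-T}$ as $\delta\to0$.

The profile with modulus $\delta t$ is $\psi_k=sL_0\cdots L_{k-1}K_\delta^k\mathbf1$. The vector $\mathbf1$ lies between two positive multiples of $v$. Theorems 1 and 2 therefore give part 1 and the lower bound in part 2.

For a regular network, (10) with $\nu(t)=\delta^2t$ shows that $D_k$ decays geometrically. Fix a scale $R\le r/2$. From some layer on, Theorem 1(b) applies with the linear modulus of slope $\delta_k=\delta e^{-16D_k/R}$. Since $\delta\le1/2$, we have the entrywise inequality
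$$K_{\delta_k}\le(1+16D_k/R)K_\delta.$$
The product of these scalar factors converges. Hence $D_k=O(\rho^k)$. ∎

*Proof of Corollary 3.* For part 1, Corollary 1 gives $D_k\to0$, and we may assume that $D_k>0$ for all $k$. Fix $\theta\in(0,1)$. From some layer on, Theorem 1(b) applies with $\theta_k\ge\theta$. The spread is then bounded by twice a profile with modulus $\theta\omega(\theta t)$, which equals $c\theta^{\gamma+1}t^\gamma$ near zero. Apply Lemma 2 and let $\theta\to1$. The sharpness statements follow from Theorem 2 and Lemma 2.

For part 2, the modulus in Theorem 1(a) is a constant multiple of $t^{\gamma^2}$ near zero. Apply Lemma 2 again.

For part 3, we have $\Delta=2T\ge2$ and $\Gamma^2=\gamma^\Delta$. For small $t>0$, define
$$g_0=g_1=\omega(t),\qquad g_h=\omega(2g_{h-1})\quad(2\le h<\Delta),\qquad\eta=\omega(g_{\Delta-1}).$$
Then $g_h$ is nonincreasing in $h$, and $\eta$ is a constant multiple of $t^{\gamma^\Delta}$. Put $e_h=g_h+\dots+g_{\Delta-1}$ for $0\le h<\Delta$, and $e_\Delta=e_{\Delta+1}=0$.

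Choose $t=c_0N^{-1/(\gamma^\Delta-1)}$, with the constant $c_0>0$ small enough that $2N\eta\le t/4$. For large $N$ we also have $e_0\le t/4$ and $t\le1$. On the set of pairs $(i,k)$, where $i$ is a node and $0\le k\le N$, define the distance between distinct points by
$$d\big((i,k),(j,l)\big)=t-e_{d_G(i,j)}-(k+l)\eta.$$
All these values lie in $[t/2,t]$, so this is a metric. Let $h_i^{(k)}=(i,k)$.

We verify (1) for the output $(i,k+1)$ and an arbitrary center $x=(j,l)$. Put $h=d_G(i,j)$ and $t'=t-(k+l)\eta$. The output is at distance at most $t'-e_h-\eta$ from $x$. On the cycle, the closed neighborhood of $i$ contains a node at distance $\min(h+1,\Delta)$ from $j$. Hence $U=t'-e_{h+1}$. There are three cases.

- If $h\le1$, then $\omega(U-W)\le\omega(t)=g_h$.
- If $2\le h<\Delta$, then $\omega(U-W)=\omega(g_{h-1}+g_h)\le g_h$.
- If $h=\Delta$, then $\omega(U-W)=\omega(g_{\Delta-1})=\eta$.

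In each case $J_\omega(U,W)\ge t'-e_h-\eta$, so (1) holds. Finally, $D_0\le t$ and $D_N\ge t/2$. ∎

### A.4 Proof of Proposition 1

*Part 1.* Define $U,W$ as in (1), with $P=P_i(\mathbf H)$. The set $Z$ of triples $(\mathbf H,x,i)$ with $\mathbf H\in K^m$ and $U\le r$ is compact. The function
$$E=U-d(x,\mathit{Agg}(\mathbf H)_i)$$
is continuous and nonnegative on $Z$, and it is positive wherever $U>W$. For $t>0$, put
$$\omega_0(t)=\min\big(1,\ \inf\{E:(\mathbf H,x,i)\in Z,\ U-W\ge t\}\big),$$
with $\inf\emptyset=\infty$. This function is nondecreasing, and positive by compactness. Therefore
$$\omega(t)=\frac1{2+r}\int_0^t\omega_0(s)\,ds$$
is a modulus. For $t=U-W\in(0,r]$ we have $\omega(t)\le\omega_0(t)\le E$, which is (1).

In the analytic case, enlarge $K$ to a closed ball. Then $Z$, $E$ and $U-W$ are subanalytic. The Łojasiewicz inequality [19, Theorem 6.4] states that continuous subanalytic functions $E,S$ on a compact subanalytic set, with $E^{-1}(0)\subset S^{-1}(0)$, satisfy $|E|\ge c|S|^\gamma$ for some $c,\gamma>0$. Apply it to $S=U-W$. After increasing $\gamma$ and decreasing $c$, we may assume that $\gamma>1$ and that $ct^\gamma$ has slope at most $1/2$ on $[0,r]$. Extend it by its tangent line beyond $r$.

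*Part 2.* Convexity of the norm gives
$$\Big|x-\sum_jw_jp_j\Big|\le\sum_jw_j|x-p_j|\le U-\delta(U-W).$$

*Part 3.* The case $U=0$ is trivial, so let $0<U\le3/2<\pi/2$. Let $a$ be the normalized combination and put $\ell=d(x,a)$. The unnormalized combination has norm at most 1 and positive inner product with $x$. Thus
$$\cos\ell\ge\sum_jw_j\cos d(x,p_j)\ge\cos U+\delta(\cos W-\cos U).$$
In particular, $\ell\le U$. Since sine is increasing and concave on $[0,U]$,
$$(U-\ell)\sin U\ge\cos\ell-\cos U\ge\delta\int_W^U\sin t\,dt\ge\frac\delta2(U-W)\sin U.$$
Dividing by $\sin U$ proves the claim. ∎
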